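# Communication-Free Self-Tuning Volt/VAR Control Matches the Best Stabilizing Gains on Linearized Networks with Martingale Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best gains for local Volt/VAR control depend on the whole network, and so does the set of gains that are stable. We show that inverters can match the performance of the best stabilizing gains while knowing neither. The setting is the linearized voltage model without actuator limits, with bounded martingale load increments, martingale-difference measurement noise, and voltage deviations weighted by the inverse reactance matrix. Each bus runs a deterministic rule on its own measurements. The rule uses no model, communication, probing signal or known safe gain range. Its expected cumulative cost is at most $1+o(1)$ times that of any stabilizing diagonal gain, up to explicit start-up terms. The horizon needed is cubic in the time constant of the comparison gain and does not otherwise depend on the number of buses. The proof rests on an inequality that splits the network cost into one scalar online problem per bus, and that remains valid on unstable trajectories. The dependence on the accuracy is polynomial, with a large exponent.

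## I. Introduction

Inverters can correct voltage deviations far more quickly than mechanical regulators, but most feeders lack the communication needed to coordinate them. Each inverter therefore usually reacts to its own voltage through a fixed gain [2]. The gains interact through the network. A value that works well at one bus may destabilize the feeder once other buses raise theirs.

With a network model, local control rules can be optimized offline [3]. Without one, local adaptation has been used to suppress oscillations [4], with no claim of optimality. Learning methods for decentralized linear-quadratic control rely on information exchange [5], [6]. In general this is unavoidable: without communication, regret can be linear in the horizon [7]. Classical self-tuning regulators obtain both stability and optimal cost with an unknown plant [8], [9], but they are centralized.

The closest work is that of Dong and Cui [1]. They observed that the closed-loop voltage dynamics are self-adjoint in the metric of the inverse reactance matrix. They deduced that, under constant loads, every bus can read its component of a system-level gradient from its own trajectory. Under varying loads, they prove bounds on the voltages and on the gain increments. These bounds require a box of gains that is known in advance to be stable, and they do not compare the cost with the optimum. Convergence for the global objective is left as future work.

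The problem can also be read as choosing one step size per coordinate to track the drifting minimizer of a quadratic from noisy gradients. Sutton's rule for this purpose [10] is heuristic. Kushner and Yang [11] analyze a single step size confined to a prescribed interval. AdaGrad [12] and distance-over-gradient rules [13] match tuned worst-case bounds up to constant or logarithmic factors, rather than the actual cost of the best step sizes. Online scaling methods [14] compete with the best diagonal scaling for a fixed objective, but use global norms or function values.

This paper proves a decentralized self-tuning theorem. We consider the linearized model and the infinite-horizon form of the objective in [1], with bounded martingale load increments and martingale-difference measurement noise. The spatial covariances of both are arbitrary and unknown. The result has three features.

1. The benchmark ranges over the entire stability region, which the buses do not know.
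2. The ratio of the guaranteed cost to the benchmark tends to one.
3. For a benchmark with a given time constant, the required horizon does not depend on the number of buses.

To our knowledge, no earlier communication-free, model-free voltage controller is known to have even the first two properties. The guarantee concerns the cost actually incurred. We do not claim that the gains converge, or that they are stabilizing at every instant.

The proof uses the self-adjointness noted in [1], the be-the-leader argument [16], and a potential adapted from Burkholder's function for the weak-type martingale inequality [17]. Functions of this kind were used for online learning in [18].

**Notation.** Bold symbols are vectors or matrices, $t$ indexes time, and $i$ indexes buses. The index $i$ is dropped when one bus is discussed. We write $(a)_+=\max\{a,0\}$, and $\operatorname{clip}(a;\rho)$ for the projection of $a$ onto $[-\rho,\rho]$. The letter $C$ denotes an absolute constant that may change from line to line.

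## II. Network Model and Control Objective

### A. Model

Let $\mathbf v_t\in\mathbb R^N$ be the deviation of the bus voltages from their references. Let $\Delta\mathbf q_t=\mathbf q_{t+1}-\mathbf q_t$ be the change in reactive power. The LinDistFlow model gives

$$\mathbf v_{t+1}=\mathbf v_t+\mathbf X\Delta\mathbf q_t+\mathbf w_t,\qquad \mathbf y_t=\mathbf v_t+\boldsymbol\nu_t. \tag{1}$$

Here $\mathbf w_t$ is caused by load changes, $\boldsymbol\nu_t$ is measurement noise, and $\mathbf v_0$ is deterministic. Bus $i$ observes only $y_{t,i}$. We use only that $\mathbf X$ is symmetric positive definite.

Set $\mathbf Y=\mathbf X^{-1}$, $\mathbf e_t=\mathbf Y\mathbf v_t$ and $\mathbf u_t=\mathbf Y\mathbf w_t$. Then

$$\mathbf e_{t+1}=\mathbf e_t+\Delta\mathbf q_t+\mathbf u_t. \tag{2}$$

Thus $\mathbf e_t$ is the unobserved excess of reactive power over the injection that would remove the deviation. For a horizon $T$, define

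$$\mathbf W=\frac1T\sum_{t<T}\mathbb E\,\mathbf w_t\mathbf w_t^\top,\qquad \boldsymbol\Sigma=\frac1T\sum_{t<T}\mathbb E\,\boldsymbol\nu_t\boldsymbol\nu_t^\top,\qquad \mathbf M=\mathbf Y\mathbf W\mathbf Y,\qquad m_i=M_{ii}.$$

**Assumption 1.** The sequence $\boldsymbol\nu_0,\mathbf w_0,\boldsymbol\nu_1,\mathbf w_1,\dots$ is a square-integrable martingale difference sequence. For some $\varsigma\ge1$, $|u_{t,i}|\le\varsigma\sqrt{m_i}$ almost surely for all $t$ and $i$.

The covariances may be singular and may vary in time. None of $N,\mathbf X,\mathbf W,\boldsymbol\Sigma,\varsigma$ is an input to the controller.

### B. Fixed-Gain Volt/VAR Control

The standard incremental law is $\Delta\mathbf q_t=-\mathbf K\mathbf y_t$, with $\mathbf K=\operatorname{Diag}(\mathbf k)$. Its transition matrix $\mathbf A=\mathbf I-\mathbf X\mathbf K$ is stable exactly on

$$\mathcal S=\{\mathbf k:\ \mathbf 0\prec\mathbf K\prec2\mathbf Y\}.$$

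The *time constant* of $\mathbf k\in\mathcal S$ is $\tau(\mathbf k)=\max\{1,\,1/\lambda_{\min}(\mathbf K\mathbf X)\}$. In particular, $\mathbf K^{-1}\preceq\tau(\mathbf k)\mathbf X$.

### C. System Level Benchmark

Following [1], the stage cost is $\mathbf v^\top\mathbf Y\mathbf v+\mathbf k^\top\boldsymbol\Lambda\mathbf k$, where $\boldsymbol\Lambda=\operatorname{Diag}(\Lambda_i)\succeq0$ and bus $i$ knows $\Lambda_i$. For $\mathbf k\in\mathcal S$, let

$$\mathbf P(\mathbf k)=\sum_{t\ge0}(\mathbf A^t)^\top\mathbf Y\mathbf A^t,\qquad J(\mathbf k)=\operatorname{tr}\big[\mathbf P(\mathbf k)(\mathbf W+\mathbf X\mathbf K\boldsymbol\Sigma\mathbf K\mathbf X)\big]+\mathbf k^\top\boldsymbol\Lambda\mathbf k .$$

When the covariances are constant, $J(\mathbf k)$ is the long-run expected average cost of the fixed gain $\mathbf k$. A designer who knew the model and all the statistics would minimize $J$ over $\mathcal S$.

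## III. Decentralized Self-Tuning

### A. Performance Guarantee

We state the guarantee first and describe the controller next. Let $\mathbf k_{t+1}$ collect the gains used to choose $\Delta\mathbf q_t$. The expected cumulative cost is

$$\mathcal C_T=\mathbb E\sum_{t=0}^{T-1}\big(\mathbf v_t^\top\mathbf Y\mathbf v_t+\mathbf k_{t+1}^\top\boldsymbol\Lambda\mathbf k_{t+1}\big).$$

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold, and let every bus run Algorithm 1 with parameters $T,\varepsilon,D_0,H_0$. Put

$$L=\log\Big[T\Big(1+\max_i\frac{|e_{0,i}|+\varsigma\sqrt{m_i}}{\sqrt{D_0}}\Big)\Big],\qquad\delta=\varsigma^2L^2\varepsilon,$$

and suppose that $\delta\le c$. Then, for every $\mathbf k^\circ\in\mathcal S$ such that $T\ge\tau(\mathbf k^\circ)^3\varepsilon^{-15}$,

$$\mathcal C_T\le(1+C\delta)\Big[T\,J(\mathbf k^\circ)+\sqrt T\,\mathbf v_0^\top\mathbf P(\mathbf k^\circ)\mathbf v_0+\frac12\sum_i\Big(\frac{D_0}{k_i^\circ}+H_0k_i^\circ\Big)\Big]. \tag{3}$$

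The last sum is the price of initializing two accumulators. It can be made very small, since decreasing $H_0$ costs nothing and decreasing $D_0$ affects only the logarithm $L$.

**Corollary 1 (asymptotic optimality).** Let $(\mathbf w_t)$ and $(\boldsymbol\nu_t)$ be independent zero-mean i.i.d. sequences, the first bounded and the second square-integrable. Fix any $D_0,H_0>0$, and use $\varepsilon=T^{-1/16}$ at horizon $T$. Then, for every $\mathbf X\succ0$ and every $\mathbf v_0$,

$$\limsup_{T\to\infty}\mathcal C_T/T\le\inf_{\mathbf k\in\mathcal S}J(\mathbf k).$$

Let $\kappa_\star$ be the least condition number of $\mathbf K^{1/2}\mathbf X\mathbf K^{1/2}$ over positive diagonal $\mathbf K$.

**Corollary 2 (a horizon set by the network).** In Theorem 1, suppose also that $\boldsymbol\Sigma=\boldsymbol\Lambda=\mathbf 0$ and $\mathbf v_0=\mathbf 0$. If $T\ge\kappa_\star^3\varepsilon^{-18}$, then

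$$\mathcal C_T\le(1+C\delta)\Big[T\inf_{\mathcal S}J+\sum_i\Big(\frac{\kappa_\star D_0X_{ii}}{2\varepsilon}+\frac{H_0}{X_{ii}}\Big)\Big].$$

### B. Algorithm

Each bus keeps two accumulators. The first, $D_t$, measures how far its reactive power drifts. The second, $H_t$, measures how strongly its voltage reading alternates in sign. Without regularization, the gain is $\sqrt{D_t/H_t}$.

---

**Algorithm 1: Self-Tuning Control at One Bus**

**Require:** $\varepsilon\in(0,1/10]$, horizon $T\ge\varepsilon^{-15}$, $D_0,H_0>0$, and the local weight $\Lambda\ge0$.

Set $\gamma=1-\varepsilon$, $\eta=1/(\varepsilon T^{1/3})$, $\beta=\eta^2$ and $\alpha=1-\beta$. Start from $h_{-1}=s_{-1}=b_0=x_0=0$. Whenever $D_t$ and $H_t$ are available, define

$$F_t(k)=\frac{D_t}{k}+H_tk+2t\Lambda k^2,\quad k_t=\arg\min_{k>0}F_t(k),\quad r_t=\sqrt{\varepsilon^3D_t},\quad\rho_t=\frac{r_t}{k_t}.$$

**For** $t=0,\dots,T-1$:

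1. Measure $y_t$ and update the alternating and slow sums:
$$h_t=y_t-\gamma h_{t-1},\qquad s_t=\operatorname{clip}\big(y_t+\alpha s_{t-1};\,(\rho_t-|h_t|)_+\big).$$
2. Update the accumulators:
$$H_{t+1}=H_t+(1-\gamma^2)h_t^2,$$
$$D_{t+1}=D_t+(1-\alpha^2)x_t^2+\eta D_t\mathbf 1\{|x_t|\ge r_t/4\}.$$
3. Compute
$$b_{t+1}=-k_{t+1}\big[\alpha s_t+\operatorname{clip}(\gamma h_t;\rho_{t+1})\big],\qquad x_{t+1}=\frac{\alpha(b_{t+1}+\gamma b_t)}{\alpha+\gamma}.$$
4. Apply $\Delta q_t=x_{t+1}/\alpha-x_t$.

---

Suppose the gain stays equal to $k$ and neither clip is active. Step 3 then gives $x_{t+1}=-\alpha ks_t$, and Step 4 becomes $\Delta q_t=-ky_t$. The algorithm is therefore the standard incremental law, with corrections when the gain changes or a clip acts.

The variable $x_t$ is the displacement of $q_t$ from its moving average. The clips keep it within the radius $r_t$, which limits the damage from an unstable gain. The indicator in Step 2 enlarges a radius that is too small.

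## IV. Optimization Interpretation

### A. Structure of the Benchmark

The following partial-fraction computation is similar to one used for consensus weights in [15].

**Lemma 1.** For $\mathbf k\in\mathcal S$, let $\mathbf G=2\mathbf Y-\mathbf K$. Then $\mathbf P(\mathbf k)=\frac12\mathbf Y(\mathbf K^{-1}+\mathbf G^{-1})\mathbf Y$, and

$$J(\mathbf k)=\sum_i\frac{m_i}{2k_i}+J_{\rm net}(\mathbf k)+\mathbf k^\top\boldsymbol\Lambda\mathbf k, \tag{4}$$

where

$$J_{\rm net}(\mathbf k)=\tfrac12\operatorname{tr}(\mathbf M\mathbf G^{-1})+\operatorname{tr}\big[\boldsymbol\Sigma(2\mathbf Y\mathbf G^{-1}\mathbf Y-\mathbf Y)\big].$$

Both traces are nonnegative.

*Proof.* As in [1], $\mathbf A^\top\mathbf Y=\mathbf Y-\mathbf K=\mathbf Y\mathbf A$. Hence

$$\mathbf P=\mathbf Y(\mathbf I-\mathbf A^2)^{-1}=\tfrac12\mathbf Y\big[(\mathbf I-\mathbf A)^{-1}+(\mathbf I+\mathbf A)^{-1}\big].$$

Substitute $\mathbf I-\mathbf A=\mathbf X\mathbf K$ and $\mathbf I+\mathbf A=\mathbf X\mathbf G$. In the same way,

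$$\mathbf 0\preceq\mathbf K\mathbf X\mathbf P\mathbf X\mathbf K=\mathbf Y(\mathbf I-\mathbf A)(\mathbf I+\mathbf A)^{-1}=2\mathbf Y\mathbf G^{-1}\mathbf Y-\mathbf Y.\qquad\square$$

This explains the gain rule. We have $\partial J_{\rm net}/\partial k_i=a_i/2$, where $a_i=[\mathbf G^{-1}(\mathbf M+4\mathbf Y\boldsymbol\Sigma\mathbf Y)\mathbf G^{-1}]_{ii}$. In steady state, $a_i$ is the spectral density of $y_{t,i}$ at frequency $\pi$. At a minimizer of $J$, each $k_i$ therefore minimizes $m_i/k+a_ik+2\Lambda_ik^2$. Algorithm 1 replaces $m_i$ by $D_t/t$ and $a_i$ by $H_t/t$.

This reasoning presumes a steady state, which need not exist while the gains adapt. The proof uses the next two lemmas instead.

### B. Decentralized Cost Decomposition

Define the alternating sum of past actions by $\mathbf g_0=\mathbf 0$ and $\mathbf g_{t+1}=\Delta\mathbf q_t-\gamma\mathbf g_t$. Let

$$\mathcal V=\mathbb E\sum_{t<T}\mathbf v_t^\top\mathbf Y\mathbf v_t,\qquad \mathcal L_i=\mathbb E\sum_{t<T}(e_{t,i}+\gamma g_{t,i})\,y_{t,i}.$$

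We call $\mathcal L_i$ the *local loss* of bus $i$.

**Lemma 2 (network inequality).** Let Assumption 1 hold. Consider any controller whose actions are bounded causal functions of the measurements, and define $h_{t,i}$ and $H_{t,i}$ as in Algorithm 1. Let $\bar\gamma=(1+\gamma)/2$. For every $\mathbf k^\circ\in\mathcal S$, with $\mathbf G=2\mathbf Y-\mathbf K^\circ$,

$$\bar\gamma\,\mathcal V\le\sum_i\Big[\mathcal L_i-\frac{\gamma k_i^\circ}{2}\,\mathbb E(H_{T,i}-H_0)\Big]+TJ_{\rm net}(\mathbf k^\circ)+\frac12\mathbf e_0^\top\mathbf G^{-1}\mathbf e_0. \tag{5}$$

*Proof.* Put $\mathbf o_t=\mathbf e_t+\gamma\mathbf g_t$, with the conventions $\mathbf o_{-1}=\mathbf 0$ and $\mathbf u_{-1}=\mathbf e_0$. By (2),

$$\mathbf o_t+\gamma\mathbf o_{t-1}=(1+\gamma)\mathbf e_t-\gamma\mathbf u_{t-1}=2\bar\gamma\mathbf Y\mathbf y_t-\boldsymbol\zeta_t,$$

where $\boldsymbol\zeta_t=\gamma\mathbf u_{t-1}+2\bar\gamma\mathbf Y\boldsymbol\nu_t$. Define $\mathbf n_{-1}=\mathbf 0$ and $\mathbf n_t=\boldsymbol\zeta_t-\gamma\mathbf n_{t-1}$. Induction gives

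$$\mathbf o_t=2\bar\gamma\mathbf Y\mathbf h_t-\mathbf n_t. \tag{6}$$

Let $\omega_t=1-\gamma^2$ for $t<T-1$, and let $\omega_{T-1}=1$. Any sequence with $f_{-1}=0$ satisfies $\sum_{t<T}(f_t-\gamma^2f_{t-1})=\sum_{t<T}\omega_tf_t$. We apply this to three identities:

$$2\mathbf y_t^\top\mathbf Y\mathbf h_t=\mathbf y_t^\top\mathbf Y\mathbf y_t+\mathbf h_t^\top\mathbf Y\mathbf h_t-\gamma^2\mathbf h_{t-1}^\top\mathbf Y\mathbf h_{t-1},$$

$$\mathbb E\,\mathbf y_t^\top\mathbf n_t=\mathbb E\,\mathbf h_t^\top\mathbf n_t-\gamma^2\,\mathbb E\,\mathbf h_{t-1}^\top\mathbf n_{t-1},$$

$$\mathbb E\,\boldsymbol\zeta_t\boldsymbol\zeta_t^\top=\mathbb E\,\mathbf n_t\mathbf n_t^\top-\gamma^2\,\mathbb E\,\mathbf n_{t-1}\mathbf n_{t-1}^\top .$$

The first uses $\mathbf y_t-\mathbf h_t=\gamma\mathbf h_{t-1}$ and the symmetry of $\mathbf Y$. The other two hold because, for $t\ge1$, $\boldsymbol\zeta_t$ has conditional mean zero given $\mathbf h_{t-1}$ and $\mathbf n_{t-1}$. Together with (6), the first two give

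$$\sum_i\mathcal L_i=\bar\gamma\big(\mathcal V+T\operatorname{tr}\mathbf Y\boldsymbol\Sigma\big)+\mathbb E\sum_t\omega_t\big(\bar\gamma\,\mathbf h_t^\top\mathbf Y\mathbf h_t-\mathbf h_t^\top\mathbf n_t\big). \tag{7}$$

Since $2\mathbf Y=\mathbf K^\circ+\mathbf G$ and $\mathbf G\succ0$, completing the square yields

$$\bar\gamma\,\mathbf h^\top\mathbf Y\mathbf h-\mathbf h^\top\mathbf n\ge\frac{\bar\gamma}{2}\mathbf h^\top\mathbf K^\circ\mathbf h-\frac1{2\bar\gamma}\mathbf n^\top\mathbf G^{-1}\mathbf n .$$

The vectors $\mathbf u_{t-1}$ and $\boldsymbol\nu_t$ are uncorrelated, so the third identity gives

$$\sum_t\omega_t\,\mathbb E\,\mathbf n_t\mathbf n_t^\top\preceq\gamma^2(\mathbf e_0\mathbf e_0^\top+T\mathbf M)+4\bar\gamma^2T\,\mathbf Y\boldsymbol\Sigma\mathbf Y .$$

Insert both bounds in (7). The terms containing $\boldsymbol\Sigma$ combine to $-\bar\gamma T\operatorname{tr}[\boldsymbol\Sigma(2\mathbf Y\mathbf G^{-1}\mathbf Y-\mathbf Y)]$. Inequality (5) now follows from $\gamma\le\bar\gamma\le1$ and $\sum_t\omega_th_{t,i}^2\ge H_{T,i}-H_0$. $\square$

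Only the comparison gain had to be stabilizing in Lemma 2. It remains to bound each bracket in (5) by the local terms of (4).

**Lemma 3 (bus inequality).** Let Assumption 1 hold, and suppose that $\delta\le1$ and $T\ge\tau^3\varepsilon^{-15}$ for some $\tau\ge1$. Under Algorithm 1, every bus satisfies, for every $k^\circ>0$,

$$\mathcal L+\Lambda\,\mathbb E\sum_{t<T}k_{t+1}^2\le\frac{\gamma k^\circ}{2}\mathbb EH_T+T\Lambda(k^\circ)^2+(1+C\delta)\frac{\mu}{2k^\circ}+\frac{C\delta}{\tau k^\circ}\,\mathbb E\sum_{t<T}e_t^2, \tag{8}$$

where $\mu=Tm+\sqrt T\,e_0^2+D_0$.

The proof is in the Appendix. It treats $y_t$ as an arbitrary adapted square-integrable signal, so it covers any instability caused by the other buses. The bound contains no term of the form $\max_ty_t^2$. Summed over many buses, such terms could be as large as the entire cost.

### C. Proof of the Guarantee

*Proof of Theorem 1.* Apply Lemma 3 at every bus with $\tau=\tau(\mathbf k^\circ)$. The last terms in (8) sum to at most $C\delta\mathcal V$, because

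$$\sum_i\frac{e_{t,i}^2}{\tau k_i^\circ}\le\mathbf e_t^\top\mathbf X\mathbf e_t=\mathbf v_t^\top\mathbf Y\mathbf v_t .$$

The actions of Algorithm 1 are bounded over a finite horizon (Appendix A). Hence $\mathcal V<\infty$ and Lemma 2 applies. When (8) is substituted in (5), the terms $\mathbb EH_{T,i}$ cancel. Let $\mathcal B$ be the bracket in (3). By Lemma 1, what remains is

$$(1-\varepsilon/2-C\delta)\,\mathcal V+\mathbb E\sum_{t<T}\mathbf k_{t+1}^\top\boldsymbol\Lambda\mathbf k_{t+1}\le(1+C\delta)\,\mathcal B .$$

Since $\varepsilon\le\delta\le c$, this proves (3) for a small enough $c$. $\square$

*Proof of Corollary 1.* Assumption 1 holds with a fixed $\varsigma$. Fix $\mathbf k^\circ\in\mathcal S$. The horizon condition becomes $T^{1/16}\ge\tau(\mathbf k^\circ)^3$, and $\delta=O(T^{-1/16}\log^2T)$. Divide (3) by $T$, let $T\to\infty$, and take the infimum over $\mathbf k^\circ$. $\square$

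*Proof of Corollary 2.* Choose a diagonal $\mathbf K^\sharp$ with $\mathbf Y/\kappa_\star\preceq\mathbf K^\sharp\preceq\mathbf Y$. For any $\mathbf k\in\mathcal S$, put $\mathbf K^\circ=(1-\varepsilon)\mathbf K+\varepsilon\mathbf K^\sharp$. Then $\tau(\mathbf k^\circ)\le\kappa_\star/\varepsilon$, and

$$\mathbf K^\circ\succeq(1-\varepsilon)\mathbf K,\qquad 2\mathbf Y-\mathbf K^\circ\succeq(1-\varepsilon)(2\mathbf Y-\mathbf K).$$

By (4), $J(\mathbf k^\circ)\le J(\mathbf k)/(1-\varepsilon)$. Also $X_{ii}/2\le1/k_i^\circ\le\kappa_\star X_{ii}/\varepsilon$. Apply (3) and take the infimum over $\mathbf k$. $\square$

## V. Case Study

Two analytical examples show the scope of the result. In both, $N$ inverters sit on laterals of reactance $\chi_i$ behind a common line of reactance $\chi_0$. Thus $\mathbf X=\operatorname{Diag}(\chi_i)+\chi_0\mathbf 1\mathbf 1^\top$. We take $\boldsymbol\Sigma=\boldsymbol\Lambda=\mathbf 0$ and $\mathbf v_0=\mathbf 0$.

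*Any fixed safe box can lose a factor of order $N$.* Let all reactances equal one. Stability forces $\sum_ik_i<2$. Every box contained in $\mathcal S$ therefore keeps the gain of some bus $j$ below $2/N$.

Let the only nonzero entry of $\mathbf M$ be $m_j=1$. By (4), $J>N/4$ throughout the box. Now take $k_j^\circ=1/4$ and all other gains equal to $1/(4N)$. Then $\mathbf K^\circ\preceq\mathbf Y$, so $J(\mathbf k^\circ)\le4$, while $\tau(\mathbf k^\circ)\le4N$. Even exact optimization within the box loses a factor $N/16$. Theorem 1 avoids this loss after a horizon polynomial in $N$.

*The learning horizon need not grow with $N$.* Suppose that $\chi_0\sum_i1/\chi_i\le B$. For $\mathbf K=\operatorname{Diag}(1/\chi_i)$, the spectrum of $\mathbf K\mathbf X$ lies in $[1,1+B]$. Hence $\kappa_\star\le1+B$. The horizon condition in Corollary 2 is then the same for every number of inverters and every spread of lateral reactances.

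## VI. Conclusion

On the linearized model with martingale loads, buses that neither communicate nor probe can match the cost of the best stabilizing diagonal gain. Bounded average cost and optimality follow from the same pair of inequalities, so no safe gain set is needed.

The exponents in the horizon condition are too large to guide practical tuning, and we do not claim that they are sharp. The theorem also does not cover reactive power limits, pointwise voltage constraints, predictable load trends, other voltage weights or nonlinear power flow. These remain open directions.

## Appendix: Proof of Lemma 3

Parts A–D hold on every sample path. Expectations are taken in Part E.

### A. Preliminaries

Write $\lambda=\varepsilon^{3/2}$, so that $r_t=\lambda\sqrt{D_t}$. The horizon condition gives

$$\eta\le\varepsilon^4/\tau,\qquad\beta^2T\le\varepsilon/\tau,\qquad1/\eta=\varepsilon^3\beta T,\qquad1\le\beta T\le\sqrt T. \tag{9}$$

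The first-order condition for $k_t$ gives

$$\rho_t^2/\lambda^2=D_t/k_t^2=H_t+4t\Lambda k_t. \tag{10}$$

It follows that $\rho_{t+1}\ge\rho_t$: use the middle expression if $k_{t+1}\le k_t$, and the last one otherwise. Clearly $r_{t+1}\ge r_t$ as well.

By Step 1, either $|s_t|+|h_t|\le\rho_t$ or $s_t=0$. Consequently

$$|s_t|\le\rho_t,\qquad |b_t|\le r_t,\qquad|x_t|\le r_t,\qquad D_{t+1}\le1.01D_t. \tag{11}$$

In particular, the actions are bounded by a deterministic constant.

Next, $b_t=x_t+\gamma g_t$. This holds at $t=0$, and Steps 3 and 4 give

$$x_{t+1}+\gamma g_{t+1}=\frac{\alpha+\gamma}{\alpha}x_{t+1}-\gamma(x_t+\gamma g_t)=b_{t+1}.$$

Put $z_t=x_t-e_t$. Then $\mathcal L=\mathbb E\sum_{t<T}(b_t-z_t)y_t$. By (2) and Step 4,

$$z_{t+1}=\alpha(z_t-u_t)-\beta e_{t+1}=z_t-u_t-(\beta/\alpha)x_{t+1}. \tag{12}$$

We use the abbreviations

$$Q=\sum_{t<T}e_t^2,\qquad\bar z=\max_{t<T}|z_t|,\qquad\sigma=\rho_T/\lambda,\qquad d_t=y_t+\alpha s_{t-1}-s_t .$$

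Thus $d_t$ is the amount removed by the clip in Step 1. By (10), $H_T\le\sigma^2$.

### B. A Potential Inequality

Let $\phi_\rho(h)=\max_{|p|\le\rho}(ph-p^2/2)$ be the Huber function. Define

$$\Psi_t(s,h)=k_t\big(s^2/2-\phi_{\rho_t}(h)\big).$$

**Lemma 4.** For every value of $y_t$, we have $|d_t|\le2|y_t|$ and

$$b_ty_t\le\Psi_t(\alpha s_{t-1},\gamma h_{t-1})-\Psi_t(s_t,h_t). \tag{13}$$

*Proof.* Write $\rho=\rho_t$, $s=\alpha s_{t-1}$, $h=-\gamma h_{t-1}$ and $p=s-\operatorname{clip}(h;\rho)$. Then $b_t=-k_tp$ and $h_t=h+y_t$. Since $\rho_t$ is nondecreasing, one of two cases holds:

- (i) $|s|+|h|\le\rho$, and $p=s-h$;
- (ii) $s=0$, $|h|>\rho$, and $p=-\rho\operatorname{sign}h$.

In both cases, $|p|\le\rho$ and $s^2/2-\phi_\rho(h)=p^2/2+ph$. So (13) is equivalent to

$$s_t^2/2-\phi_\rho(h_t)\le p^2/2+ph_t. \tag{14}$$

If $|h_t|\ge\rho$, then $s_t=0$, and (14) follows by using $-p$ in the definition of $\phi_\rho$. If $|h_t|<\rho$, then (14) says that $|s_t|\le|p+h_t|$. In case (i) this holds because $p+h_t=s+y_t$. In case (ii) it holds because $|p+h_t|\ge\rho-|h_t|$.

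Finally, in case (i) we have $|s+y_t|\le\rho-|h_t|+2|y_t|$, so $|d_t|\le2|y_t|$. In case (ii), $|d_t|\le|y_t|$. $\square$

To sum (13), we bound the effect of changing the parameters. First, $k_{t+1}\le r_{t+1}/\rho_t$ and $|s_t|\le\rho_t$ give

$$(k_{t+1}-k_t)s_t^2\le\rho_t(r_{t+1}-r_t).$$

Second, $k_t\phi_{\rho_t}(h)=\max_{|p|\le r_t}\big(ph-p^2/(2k_t)\big)$, and the maximizer remains feasible at time $t+1$. Since $1/k_{t+1}\le\rho_{t+1}/r_t$,

$$k_t\phi_{\rho_t}(h)-k_{t+1}\phi_{\rho_{t+1}}(h)\le\tfrac12r_t(\rho_{t+1}-\rho_t).$$

Together these give

$$\Psi_{t+1}(s_t,h_t)-\Psi_t(s_t,h_t)\le\tfrac12(r_{t+1}\rho_{t+1}-r_t\rho_t).$$

Because $|\phi_\rho'(h)|\le|h|$, we also have

$$\Psi_{t+1}(\alpha s_t,\gamma h_t)-\Psi_{t+1}(s_t,h_t)\le\tfrac12k_{t+1}\big[(1-\gamma^2)h_t^2-(1-\alpha^2)s_t^2\big].$$

The initial potential is zero, and $-\Psi_T(\alpha s_{T-1},\gamma h_{T-1})\le r_T|h_{T-1}|$. Summing (13) therefore yields

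$$\sum_{t<T}b_ty_t\le\frac12\sum_{t<T}k_{t+1}\big[H_{t+1}-H_t-(1-\alpha^2)s_t^2\big]+\frac{r_T\rho_T}{2}+r_T|h_{T-1}|. \tag{15}$$

### C. Comparison with a Fixed Gain

Substitute $y_t=s_t-\alpha s_{t-1}+d_t$ and sum by parts:

$$-\sum_{t<T}z_ty_t=-\sum_{t<T-1}s_t(z_t-\alpha z_{t+1})-s_{T-1}z_{T-1}-\sum_{t<T}z_td_t .$$

By (12),

$$z_t-\alpha z_{t+1}=(1-\alpha^2)(x_t-e_t)+\alpha^2u_t+\alpha\beta e_{t+1}.$$

The terms containing $x_t$ combine with the negative terms in (15):

$$(1-\alpha^2)\Big(-s_tx_t-\frac{k_{t+1}s_t^2}{2}\Big)\le\frac{(1-\alpha^2)x_t^2}{2k_{t+1}}\le\frac{D_{t+1}-D_t}{2k_{t+1}} .$$

Fix any $\kappa>0$ and write $F=F_T(\kappa)$. Since $k_t$ minimizes $F_t$,

$$\sum_{t<T}(F_{t+1}-F_t)(k_{t+1})\le\sum_{t<T}\big[F_{t+1}(k_{t+1})-F_t(k_t)\big]\le F .$$

Combining these facts with (15), we obtain

$$\sum_{t<T}\big[(b_t-z_t)y_t+\Lambda k_{t+1}^2\big]\le\frac F2-\alpha^2\sum_{t<T-1}s_tu_t+\mathcal R, \tag{16}$$

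where

$$\mathcal R=\frac{r_T\rho_T}2+r_T|h_{T-1}|+3\beta\rho_T\sqrt{TQ}+\rho_T\bar z+\sum_{t<T}|z_td_t| .$$

### D. Bounding the Remainder

Divide the times at which $d_t\ne0$ into two sets. The set $\mathcal T_1$ contains those with $\max\{|h_t|,|h_{t-1}|\}>\rho_t/10$. The set $\mathcal T_2$ contains the rest.

*Times in $\mathcal T_1$ increase $H$.* Let $j\in\{t-1,t\}$ attain the maximum. Then $|d_t|\le2|y_t|\le4|h_j|$, and $|h_j|>\rho_j/10\ge\lambda\sqrt{H_j}/10$. Hence

$$\sqrt{H_{j+1}}-\sqrt{H_j}\ge\frac{\varepsilon h_j^2}{2\sqrt{H_j}+|h_j|}\ge\frac{\varepsilon\lambda|h_j|}{21}.$$

Each $j$ is used at most twice. Using $\eta\le\varepsilon^4$, we get

$$\sum_{t\in\mathcal T_1}|z_td_t|\le\frac{C\sigma\bar z}{\varepsilon\lambda}\le\frac{C\sigma\bar z}{\sqrt{\varepsilon\eta}}. \tag{17}$$

*Times in $\mathcal T_2$ increase $D$.* Here $|s_t|=\rho_t-|h_t|\ge0.9\rho_t$ and $|y_t|\le0.2\rho_t$. So $\alpha s_{t-1}$ has the sign of $s_t$ and magnitude at least $0.7\rho_t$. It follows that $b_t$ and $b_{t+1}$ have the same sign, and that $|b_t|\ge0.6r_t$. Since $\alpha,\gamma\ge0.9$,

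$$|x_{t+1}|\ge\frac{\alpha\gamma}{\alpha+\gamma}\,0.6r_t\ge0.27r_t\ge\frac{r_{t+1}}4 .$$

Thus $D_{t+2}\ge(1+\eta)D_{t+1}$ for every $t\in\mathcal T_2$ with $t\le T-2$. The values $D_{t+1}$, for $t\in\mathcal T_2$, therefore grow by a factor of at least $1+\eta$ from each to the next.

The second form of (12), together with (11) and Assumption 1, gives

$$|z_t|\le|e_0|+T\varsigma\sqrt m+Tr_t\le\exp(L)\sqrt{D_{t+1}}.$$

Set $Z=\bar z+\sqrt{D_T}/T$. The times in $\mathcal T_2$ with $\exp(2L)D_{t+1}\le Z^2$ contribute at most $2Z^2/\eta$ to $\sum z_t^2$, by a geometric series. At the other times,

$$\exp(-2L)Z^2<D_{t+1}\le T^2Z^2\le\exp(2L)Z^2,$$

so there are at most $CL/\eta$ of them. Hence $\sum_{t\in\mathcal T_2}z_t^2\le CLZ^2/\eta$. Also $\sum_ty_t^2\le4\sum_th_t^2\le4\sigma^2/\varepsilon$. The Cauchy–Schwarz inequality gives

$$\sum_{t\in\mathcal T_2}|z_td_t|\le C\sigma Z\sqrt{L/(\varepsilon\eta)}. \tag{18}$$

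We now express the remainder through $F$. We have $D_T\le\kappa F$. By (10),

$$\kappa\sigma^2\le\kappa H_T+2T\Lambda\kappa^2+2T\Lambda k_T^2\le F+F_T(k_T)\le2F .$$

Thus $\sigma\sqrt{D_T}\le2F$. Since $|h_{T-1}|\le\sigma/\sqrt\varepsilon$, the first two terms of $\mathcal R$ total at most $3\varepsilon F$. By (17) and (18), the other terms total at most $\sigma B$, where

$$B=C\Big(\lambda\beta\sqrt{TQ}+Z\sqrt{L/(\varepsilon\eta)}\Big).$$

Use $\sigma B\le\varepsilon F+B^2/(2\varepsilon\kappa)$, then $Z^2\le2\bar z^2+2\kappa F/T^2$, and finally (9). The result is

$$\mathcal R\le CL\varepsilon F+\frac C\kappa\Big(\frac{\varepsilon Q}{\tau}+L\varepsilon\beta T\,\bar z^2\Big). \tag{19}$$

### E. Taking Expectations

The first form of (12) gives $z_t=-\alpha^te_0-\xi_t-\bar e_t$, where

$$\xi_t=\sum_{j<t}\alpha^{t-j}u_j,\qquad\bar e_t=\beta\sum_{j=1}^t\alpha^{t-j}e_j .$$

Jensen's inequality gives $\bar e_t^2\le\beta Q$ and $\sum_{t<T}\bar e_t^2\le Q$. The Azuma–Hoeffding inequality gives

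$$\Pr(|\xi_t|>a)\le2\exp\big(-\beta a^2/(2\varsigma^2m)\big)$$

when $m>0$, while $\xi_t=0$ when $m=0$. A union bound and integration yield $\mathbb E\max_{t<T}\xi_t^2\le C\varsigma^2Lm/\beta$. By (9),

$$\beta T\,\mathbb E\bar z^2\le C\varsigma^2L\big(\mu+\mathbb EQ/\tau\big). \tag{20}$$

It remains to bound $\mathbb ED_T$ with leading coefficient one. Write

$$x_t=-(\alpha^te_0+\xi_t)+(e_t-\bar e_t).$$

Orthogonality of martingale differences gives $(1-\alpha^2)\sum_{t<T}\mathbb E(\alpha^te_0+\xi_t)^2\le e_0^2+Tm$. Using $(a+b)^2\le(1+\varepsilon)a^2+2b^2/\varepsilon$, we obtain

$$(1-\alpha^2)\,\mathbb E\sum_{t<T}x_t^2\le(1+\varepsilon)(e_0^2+Tm)+\frac{16\beta}{\varepsilon}\mathbb EQ .$$

When the indicator in Step 2 is active, either $|e_t|\ge r_t/8$ or $|z_t|\ge r_t/8$.

- In the first case, the extra increment $\eta D_t$ is at most $64\eta e_t^2/\varepsilon^3$. These increments total at most $64\varepsilon Q/\tau$.
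- In the second case, $D_t\le64\bar z^2/\varepsilon^3$. If $t$ is the last such time, these increments total at most $D_{t+1}\le128\bar z^2/\varepsilon^3\le128\varepsilon\beta T\bar z^2$.

Together with (9) and (20), this proves

$$\mathbb ED_T\le(1+C\delta)\mu+C\delta\,\mathbb EQ/\tau. \tag{21}$$

The variable $s_t$ is square-integrable and depends only on $y_0,\dots,y_t$, so $\mathbb E\,s_tu_t=0$. Combining (16), (19) and (20) gives, for an absolute constant $C_1$,

$$\mathcal L+\Lambda\,\mathbb E\sum_{t<T}k_{t+1}^2\le\frac{1+C_1\delta}{2}\Big(\frac{\mathbb ED_T}{\kappa}+\kappa\,\mathbb EH_T+2T\Lambda\kappa^2\Big)+\frac{C\delta}{\kappa}\Big(\mu+\frac{\mathbb EQ}{\tau}\Big).$$

Choose $\kappa=\gamma k^\circ/(1+C_1\delta)$. The coefficient of $\mathbb EH_T$ becomes $\gamma k^\circ/2$, and the regularization term is at most $T\Lambda(k^\circ)^2$. Substituting (21) and using $\varepsilon\le\delta\le1$ proves (8). $\square$
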